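\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Partial stabilization to a tube around a given trajectory:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Grushkovskaya, Vasylieva, and Zuyev that a sampled oscillating feedback steers part of the state of a control-affine system exponentially into a prescribed tube around a Lipschitz curve. The hypotheses are among those used in their proof: a rank condition with first-order Lie brackets, uniform bounds near the curve, a gain above an explicit threshold, and a small sampling period $\eps$. The argument consists of one integration by parts and one scalar linear recursion. Lyapunov stability of the tube is obtained up to an overshoot of order $\sqrt\eps$. Examples show that the original statement, read literally, needs this correction, as well as the gain condition and the uniform bounds.
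\end{abstract}

\section{Introduction}

In many motion control tasks, only some coordinates of a vehicle have to follow a prescribed curve: its position matters, while its orientation is free. If the vehicle is underactuated, exact tracking may be impossible. The natural goal is then to bring these coordinates into a thin tube around the curve and to keep them there. This is a problem of partial stability, a subject surveyed in~\cite{Vor05}.

For driftless systems controllable by first-order Lie brackets, Zuyev~\cite{Z16} stabilized an equilibrium with trigonometric inputs whose amplitudes are updated once per period. Grushkovskaya and Zuyev adapted this design to non-admissible curves~\cite{GZ19}, to systems with bounded drift~\cite{GZ19b}, and to a part of the variables~\cite{GZ20}. The same period-by-period analysis appears in recent work such as~\cite{GHZ26}.

Grushkovskaya, Vasylieva, and Zuyev~\cite[Theorem~1]{GVZ} treated a moving target, a drift, and a part of the variables together. Their proof, the only one we know of, has three stages. First, three applications of Gr\"onwall's inequality bound the two groups of variables on a sampling interval. Next, a Chen--Fliess expansion with three remainders, containing double and triple integrals, gives the increment over that interval. Finally, the iteration is split into cases according to the size of the error.

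Another line of research extracts Lie brackets from oscillating inputs by repeated integration by parts. It goes back to Kurzweil and Jarn\'{\i}k~\cite{KJ87} and to Sussmann and Liu~\cite{SL91,Liu97}. In~\cite{Durr13,Sut18}, this method gives convergence to an averaged system on finite time intervals, and stability is then transferred from that system as in~\cite{MA00}.

The present paper keeps the controller and the period-by-period plan of~\cite{GVZ}, and borrows from the second line only its first integration by parts. Three observations remove the rest of the work.
\begin{itemize}
\item Every function that must be frozen on a sampling interval has bounded Lie derivatives. The chain rule therefore controls it, with no Gr\"onwall inequality and no estimate of the free variables.
\item The primitive of the oscillating input vanishes at both ends of the interval. One integration by parts therefore produces the brackets. The drift is never expanded, and no cross terms between constant and oscillating inputs are computed.
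\item The error obeys a scalar linear inequality. Subtracting its fixed point makes a case distinction unnecessary.
\end{itemize}
No series expansion or averaging theorem is invoked.

We work under a subset of the hypotheses used in the \emph{proof} in~\cite{GVZ}, and reach the same range of gains, tube radii, and initial states. The \emph{printed statement} in~\cite{GVZ} cannot be proved word for word, for two reasons. It omits the gain condition and some uniform bounds on which its proof relies. It also asserts Lyapunov stability of the tube for a fixed sampling period $\eps$, which in general holds only up to an overshoot of order $\sqrt\eps$. We support both points by counterexamples.

Section~II fixes the setting. Section~III states the theorem and compares its hypotheses with those of~\cite{GVZ}. Section~IV applies it to a unicycle and shows that the overshoot is unavoidable. The Appendix contains the complete proof.

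\section{Preliminaries}
\subsection{Notations and definitions}

We study the system
\begin{equation}\label{sys}
\dot x=f_0(t,x)+\sum_{k=1}^m u_kf_k(x),\qquad t\ge0,
\end{equation}
with state $x=(y,z)\in D=D_y\times\R^{n_2}$, where $D_y\subseteq\R^{n_1}$ is a domain. Throughout, $i\in\{0,\dots,m\}$ and $k,l\in\{1,\dots,m\}$. We write $\LL_i\varphi=\frac{\partial\varphi}{\partial x}f_i$ and denote the $y$-component of $f_i$ by $g_i$. Thus $g_i=\LL_iy$, and the $y$-component of the bracket $[f_k,f_l]$ is $\LL_kg_l-\LL_lg_k$. Norms are Euclidean, and $s_+=\max\{s,0\}$.

For a curve $y^*:[0,\infty)\to D_y$ and numbers $p,\eta>0$, put
\begin{align*}
Y_t^p&=\{(y,z):\|y-y^*(t)\|<p\},\\
B_\eta(Y_t^p)&=\{(y,z):\|y-y^*(t)\|\le p+\eta\}.
\end{align*}
Along a solution, the tracking error and the distance to $Y_t^p$ are
\[
r(t)=\|y(t)-y^*(t)\|,\qquad d(t)=(r(t)-p)_+.
\]
Solutions are understood in the sense of sampling, as in~\cite{Z16,GVZ}.

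\begin{definition}
Let $\eps>0$, $t_0\ge0$, $t_j=t_0+j\eps$, and $I_j=[t_j,t_{j+1})$. A \emph{$\pi_\eps$-solution} for a feedback $u^\eps(t,x,y^*)$ is a locally absolutely continuous function $x(t)\in D$ with $x(t_0)=x^0$ that satisfies~\eqref{sys} on each $I_j$ with the input $u=u^\eps(t,x(t_j),y^*(t_j))$.
\end{definition}

\begin{definition}\label{def:stab}
Each property below requires an $\eta>0$ such that the $\pi_\eps$-solutions with $t_0\ge0$ and $x^0\in B_\eta(Y_{t_0}^p)$ exist uniquely on $[t_0,\infty)$ and all satisfy the stated condition. The family $\{Y_t^p\}_{t\ge0}$ is
\begin{itemize}
\item \emph{attractive} if, for each $\Delta>0$, there is a $\tau\ge0$, independent of $t_0$ and $x^0$, with $d(t)\le\Delta$ for $t\ge t_0+\tau$;
\item \emph{exponentially stable} if $d(t)\le Ke^{-\lambda(t-t_0)}$ for $t\ge t_0$, with $K,\lambda>0$ independent of $t_0$ and $x^0$;
\item \emph{stable at level} $\Delta>0$ if $d(t)\le\Delta$ for $t\ge t_0$.
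\end{itemize}
\end{definition}

In~\cite{GVZ}, asymptotic stability means attraction together with stability at every level. Exponential stability is not defined there. We use the notion from the preceding paper~\cite[Definition~2]{GZ19}, strengthened by uniformity in $t_0$ and $x^0$.

\subsection{Problem statement}

{\bf Problem~1.} \emph{For given $y^*$ and $p,\delta>0$, find a feedback under which all $\pi_\eps$-solutions starting in $B_\delta(Y_{t_0}^p)$ approach the sets $Y_t^p$ exponentially, and bound how far they can first move away from these sets.}

\section{Main result}

Let $S_1\subseteq\{1,\dots,m\}$ and $S_2\subseteq\{1,\dots,m\}^2$ satisfy $|S_1|+|S_2|=n_1$. The rank condition of~\cite{GZ20,GVZ} is the invertibility of the matrix
\[
\FF(x)=\Big((g_k(x))_{k\in S_1},\ \big((\LL_kg_l-\LL_lg_k)(x)\big)_{(k,l)\in S_2}\Big).
\]
For a gain $\alpha>0$, define $a=((a_k)_{k\in S_1},(a_{kl})_{(k,l)\in S_2})$ by
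\begin{equation}\label{coef}
a=-\alpha\FF^{-1}(x)(y-y^*),
\end{equation}
and put $a_k=0$ for $k\notin S_1$. Fix pairwise distinct positive integers $\kappa_{kl}$, $(k,l)\in S_2$. Let $\omega_{kl}=2\pi\kappa_{kl}/\eps$ and $s_{kl}=\operatorname{sign}a_{kl}$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\R^m$. In this notation, the controller of~\cite{GVZ} is
\begin{equation}\label{ctrl}
\begin{aligned}
u_k^\eps&=a_k+v_k,\\
v&=\!\!\sum_{(k,l)\in S_2}\!\!\sqrt{2\omega_{kl}|a_{kl}|}\,
(\mathbf e_k\cos\omega_{kl}t+s_{kl}\mathbf e_l\sin\omega_{kl}t).
\end{aligned}
\end{equation}

\begin{assumption}\label{ass}
The system, the curve, and the numbers $p,\delta>0$ satisfy the following conditions.
\begin{itemize}
\item[A1)] $f_k\in C^1$ and $g_k\in C^2$ in $D$. The drift $f_0$ is continuous, and locally Lipschitz with respect to $x$.
\item[A2)] For some $\delta'>\delta$, all the sets $B_{\delta'}(Y_t^p)$ lie in $D$. On the tube $\{(t,x):t\ge0,\ x\in B_{\delta'}(Y_t^p)\}$, the matrix $\FF$ is invertible, the functions
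\[
f_i,\quad \LL_ig_k,\quad \LL_i\LL_lg_k,\quad \FF^{-1}
\]
are bounded, and $M_0$ is a bound for $\|g_0\|$.
\item[A3)] The curve $y^*$ has Lipschitz constant $L^*$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let the gain satisfy
\begin{equation}\label{gain}
\rho:=(L^*+M_0)/\alpha<p.
\end{equation}
Then there are $C,\bar\eps>0$ with the following property. For all $\eps\in(0,\bar\eps]$, $t_0\ge0$, and $x^0\in B_\delta(Y_{t_0}^p)$, the $\pi_\eps$-solution of \eqref{sys}--\eqref{ctrl} exists uniquely on $[t_0,\infty)$ and satisfies
\begin{align}
r(t)&\le\rho+(r(t_0)-\rho)_+\,e^{-\alpha(t-t_0)}+C\sqrt\eps,\label{main}\\
d(t)&\le\big(d(t_0)+C\sqrt\eps\big)\,e^{-\alpha(t-t_0)}.\label{dist}
\end{align}
In particular, $\{Y_t^p\}_{t\ge0}$ is exponentially stable, attractive, and stable at every level $\Delta>C\sqrt\eps$. Moreover:
\begin{itemize}
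\item[(a)] $x(t)\in Y_t^p$ whenever $t-t_0>\frac1\alpha\ln\frac{2(p+\delta)}{p-\rho}$;
\item[(b)] $x(t)\in Y_t^p$ for all $t\ge t_0$ if $r(t_0)<p-C\sqrt\eps$;
\item[(c)] at the instants $t_j$, \eqref{dist} holds without the term $C\sqrt\eps$.
\end{itemize}
\end{theorem}

The Appendix proves the theorem and gives formulas for $C$ and $\bar\eps$. The remarks below are not used there.

\begin{remark}
Every hypothesis of Theorem~\ref{thm} is used in~\cite{GVZ}. Conditions A1) and A3) follow from Assumption~1 of that paper. The margin $\delta'$ and all the bounds in A2) are fixed at the start of its proof. That proof later assumes $\alpha>\nu(L^*+M_0)/p$ for some $\nu>1$, which is equivalent to~\eqref{gain}. Conversely, we do not need the uniform Lipschitz constants of the $f_i$, the differentiability of $g_0$, or the bounds on $\partial g_0/\partial t$ and $\LL_ig_0$ required there.
\end{remark}

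\begin{remark}
As printed, Theorem~1 of~\cite{GVZ} allows any $\alpha>0$, assumes bounds only for $y$ in compact sets, and assumes no bound on $\FF^{-1}$. Each of these omissions can destroy attraction. The following systems, with $D=\R^2$, $m=1$, $S_1=\{1\}$, and $S_2=\emptyset$, satisfy the printed hypotheses.

(i) Let $\dot y=1+u$, $\dot z=0$, and $y^*\equiv0$. Then $y(t_{j+1})=(1-\alpha\eps)y(t_j)+\eps$, so $y(t_j)\to1/\alpha=\rho$ for $\eps\le1/\alpha$. Attraction fails if $\rho>p$. Hence the threshold in~\eqref{gain} is sharp.

(ii) Let $\dot y=y+u$, $\dot z=0$, and $y^*(t)=t$. If $y(t)-t$ were bounded, then $u$ would be bounded and $\dot y$ would tend to infinity, a contradiction. Attraction fails for all $\alpha$ and $\eps$.

(iii) Let $\dot y=u/(1+z^2)$, $\dot z=u$, and $y^*\equiv0$, so that $\FF^{-1}=1+z^2$. Since $y-\arctan z$ is conserved, $y(t)>y^0-\frac\pi2-\arctan z^0$. Given $\eta>0$, take $y^0=p+\eta$ and $z^0$ sufficiently negative. Then $d(t)>\eta/2$ at all times, whatever the control.
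\end{remark}

\begin{remark}
A margin $\delta'>\delta$ valid for all times serves only to obtain uniformity in $t_0$. Let $t_0=0$ and $B_\delta(Y_t^p)\subset D$ for all $t$. By compactness, some margin is available for $t\le2$. Suppose that the bounds in A2) hold with this margin for $t\le2$, and with $\delta'=\delta$ afterwards. The proof, run on $[0,2]$, gives $r(t)\le p+\delta''$ on $[1,2]$ for some $\delta''\in(0,\delta)$ and all small $\eps$. Run it again from a sampling instant in $[1,2]$, with $(\delta'',\delta)$ in place of $(\delta,\delta')$. The two estimates combine to give~\eqref{main} for all $t\ge0$, with $C$ the sum of the two constants.
\end{remark}

\section{Case study: a unicycle in a current}

Let $y\in\R^2$ be the position and $z\in\R$ the heading of a vehicle governed by
\begin{equation}\label{uni}
\dot y=g_0(t,x)+u_1\begin{pmatrix}\cos z\\ \sin z\end{pmatrix},\qquad \dot z=u_2.
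\end{equation}
The current $g_0$ is continuous, locally Lipschitz in $x$, and bounded by $M_0$. For $S_1=\{1\}$ and $S_2=\{(1,2)\}$,
\[
\FF(x)=\begin{pmatrix}\cos z&\sin z\\ \sin z&-\cos z\end{pmatrix}=\FF^{-1}(x).
\]
The only nonzero Lie derivatives in A2) are the unit vectors $\LL_2g_1$ and $\LL_2\LL_2g_1$. Hence Theorem~\ref{thm} applies to every Lipschitz curve, all $p,\delta>0$, and every $\alpha>(L^*+M_0)/p$. This includes currents such as $g_0=(0,\sin(t^2))^T$, which the hypotheses of~\cite{GVZ} exclude.

The same model shows that stability at \emph{every} level is impossible. Take $g_0=(0,1)^T$, $y^*\equiv0$, and $\alpha>1/p$. Then all hypotheses of~\cite{GVZ}, stated or used, are satisfied. Start at $t_0=0$ from $x^0=(0,p,0)$, a point of $B_\eta(Y_0^p)$ for every $\eta>0$. For any control with $|u_1|,|u_2|\le N$ on $[0,\eps)$, we have $|z(t)|\le Nt$ there, and so
\[
y_2(t)\ge p+t-N^2t^2/2.
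\]
Thus $d(s)>0$ for some small $s>0$, and the family is not stable at any level $\Delta<d(s)$. This applies to~\eqref{ctrl} with any $\eps$, and to every other locally bounded control.

For the controller~\eqref{ctrl}, the order $\sqrt\eps$ of the overshoot is exact. In the same example, take $\kappa_{12}=1$ and $x^0=(p/\sqrt2,\,p/\sqrt2,\,0)$, so that $a_{12}=\alpha p/\sqrt2$. On $[0,\eps)$ we have $z=O(\eps^{1/2})$ and $u_1=O(\eps^{-1/2})$. Integrating~\eqref{uni} gives
\[
y(\eps/4)=y^0+\big(\sqrt{a_{12}\eps/\pi},\,0\big)^T+O(\eps).
\]
Therefore $d(0)=0$, while $d(\eps/4)=\sqrt{a_{12}\eps/(2\pi)}+O(\eps)$.

\section{Conclusion}

Under Assumption~\ref{ass} and the gain condition~\eqref{gain}, and for small sampling periods, exponential convergence to the tube follows from one integration by parts and a linear recursion. Lyapunov stability holds exactly at the sampling instants, and up to $O(\sqrt\eps)$ between them. For this controller, neither the gain threshold nor the order of the overshoot can be improved in general.

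\appendix

The integration by parts in Step~2 is the classical device of~\cite{KJ87,SL91}, and an inequality of the type~\eqref{rec} is also the intermediate goal in~\cite{GZ19,GVZ}. No result of these papers is used.

{\em Proof of Theorem~\ref{thm}.}
Let $\eps\le\min\{1,1/\alpha\}$. By A1), the $\pi_\eps$-solution exists locally and is unique. Let $[t_0,T)$ be the maximal interval on which it exists and $r(t)<p+\delta'$. Until we show that $T=\infty$, all times belong to this interval, so A2) applies.

{\em Step 1: motion within a sampling interval.}
Let $M$ bound the norms of all $g_i$, $\LL_ig_k$, and $\LL_i\LL_lg_k$ on the tube. Put $x^j=x(t_j)$. On $I_j$, the vector $a$ is constant, and $\|a\|\le\alpha(p+\delta')\sup\|\FF^{-1}\|$. By~\eqref{ctrl}, there is thus a $U\ge1$, independent of $\eps$, $j$, $t_0$, and $x^0$, such that
\[
1+\sum_k|a_k|\le U,\qquad \sum_k|v_k(t)|\le U/\sqrt\eps.
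\]
If $\varphi$ is any of the $C^1$ functions $y$, $g_k$, $\LL_lg_k$, then
\begin{equation}\label{chain}
\frac{d}{dt}\varphi(x(t))=\LL_0\varphi+\sum_{q=1}^m(a_q+v_q)\LL_q\varphi
\end{equation}
has norm at most $2MU/\sqrt\eps$. Consequently,
\begin{equation}\label{osc}
\|\varphi(x(t))-\varphi(x^j)\|\le2MU\sqrt\eps,\qquad t\in I_j.
\end{equation}
Take $\varphi=g_k$ in~\eqref{chain}, and use~\eqref{osc} to freeze the coefficient of each $v_l$ at $x^j$. This gives
\begin{equation}\label{dg}
\frac{d}{dt}g_k(x(t))=\sum_lv_l(t)\,\LL_lg_k(x^j)+\theta_k(t),
\end{equation}
where $\|\theta_k\|\le MU+2MU^2\le3MU^2$.

{\em Step 2: the increment over one period.}
Let $t_{j+1}<T$ and $w(t)=\int_{t_j}^tv(s)\,ds$. Then $\sum_k|w_k|\le U\sqrt\eps$ on $I_j$. Since $v$ has zero mean, $w(t_j)=w(t_{j+1})=0$. Up to an additive constant, $w$ equals
\[
\sum_{(k,l)\in S_2}\sqrt{2|a_{kl}|/\omega_{kl}}\,
(\mathbf e_k\sin\omega_{kl}t-s_{kl}\mathbf e_l\cos\omega_{kl}t).
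\]
The functions $1$, $\sin\omega_{kl}t$, $\cos\omega_{kl}t$ are mutually orthogonal on $I_j$, because the $\kappa_{kl}$ are distinct positive integers. Each squared sine or cosine has integral $\eps/2$. Hence
\begin{equation}\label{area}
\int_{I_j}wv^T\,dt=\eps\sum_{(k,l)\in S_2}a_{kl}\,
(\mathbf e_k\mathbf e_l^T-\mathbf e_l\mathbf e_k^T).
\end{equation}
Integrate by parts, and then apply~\eqref{dg} and~\eqref{area}:
\begin{multline*}
\sum_k\int_{I_j}v_k\,g_k(x(t))\,dt
=-\sum_k\int_{I_j}w_k\,\frac{d}{dt}g_k(x(t))\,dt\\
=\eps\!\!\sum_{(k,l)\in S_2}\!\!a_{kl}(\LL_kg_l-\LL_lg_k)(x^j)
-\sum_k\int_{I_j}w_k\theta_k\,dt.
\end{multline*}
The last sum has norm at most $3MU^3\eps^{3/2}$. The remaining part of $\dot y$ is $g_0+\sum_ka_kg_k$. By~\eqref{osc}, its integral over $I_j$ differs from $\eps\sum_ka_kg_k(x^j)$ by at most $\eps M_0+2MU^2\eps^{3/2}$. The two leading terms add up to $\eps\FF(x^j)a$, so
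\[
\|y(t_{j+1})-y(t_j)-\eps\FF(x^j)a\|\le\eps M_0+5MU^3\eps^{3/2}.
\]
By~\eqref{coef}, $\FF(x^j)a=-\alpha(y(t_j)-y^*(t_j))$, and $y^*$ moves by at most $\eps L^*$ during $I_j$. With $c=5MU^3/\alpha$, we obtain
\begin{equation}\label{rec}
r(t_{j+1})\le(1-\alpha\eps)\,r(t_j)+\alpha\eps\,(\rho+c\sqrt\eps).
\end{equation}

{\em Step 3: iteration.}
Subtracting $\rho+c\sqrt\eps$ from both sides of~\eqref{rec} and iterating gives
\[
r(t_j)\le\rho+c\sqrt\eps+(1-\alpha\eps)^j\,(r(t_0)-\rho)_+.
\]
For $t\in I_j$, we have $r(t)\le r(t_j)+2MU\sqrt\eps+L^*\eps$ by~\eqref{osc}, and
\[
(1-\alpha\eps)^j\le e^{-\alpha j\eps}\le e^{-\alpha(t-t_0)}+\alpha\eps.
\]
Since $\eps\le\sqrt\eps$, this proves~\eqref{main} on $[t_0,T)$ with
\[
C=c+2MU+L^*+\alpha(p+\delta).
\]
From now on, let $\eps\le\bar\eps$, where
\[
\bar\eps=\min\Big\{1,\ \frac1\alpha,\
\Big(\frac{\delta'-\delta}{2C}\Big)^2,\
\Big(\frac{p-\rho}{2C}\Big)^2\Big\}.
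\]
Then~\eqref{main} yields
\begin{equation}\label{stay}
r(t)\le\max\{r(t_0),\rho\}+C\sqrt\eps\le p+(\delta+\delta')/2.
\end{equation}
Suppose that $T<\infty$. As $\dot x$ is bounded by A2), $x(t)$ has a limit at $T$, and $r(T)<p+\delta'$ by~\eqref{stay}. The solution then continues inside the tube beyond $T$, contrary to maximality. So $T=\infty$.

It remains to read off the other assertions. Put $\gamma=p-\rho-C\sqrt\eps\ge(p-\rho)/2$. Since
\[
(r(t_0)-\rho)_+\le d(t_0)+p-\rho=d(t_0)+C\sqrt\eps+\gamma,
\]
estimate~\eqref{main} gives
\[
r(t)-p\le\big(d(t_0)+C\sqrt\eps+\gamma\big)e^{-\alpha(t-t_0)}-\gamma.
\]
This implies~\eqref{dist}, because $\gamma>0$. It also implies (a), because the bracket is at most $p+\delta$. Assertion (b) follows from the first inequality in~\eqref{stay}. As $\rho+c\sqrt\eps\le p$, inequality~\eqref{rec} gives $d(t_{j+1})\le(1-\alpha\eps)d(t_j)$, which proves (c). Finally, \eqref{dist} gives exponential stability and attraction with $\eta=\delta$, and stability at any level $\Delta>C\sqrt\eps$ with $\eta=\min\{\delta,\Delta-C\sqrt\eps\}$. \hfill$\square$

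\end{document}
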